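# A THRESHOLD IN THE NUMBER OF OBJECTIVES FOR ADAPTIVE LINE DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line decomposition recovers the efficient set of a multiobjective optimization problem (MOP) from the efficient sets of its restrictions to lines. We ask how many lines are needed when they are chosen adaptively. We consider $p$ smooth strongly convex objectives on $\mathbb R^n$, with bounded condition number and bounded minimizers, and a bounded convex feasible set. Subproblems are solved exactly on whole lines, return only their efficient segments, and are the only cost counted.

If $p\le n$, then $\tilde O(n^2)$ lines in expectation suffice to test a given point for efficiency, and to replace it by a nearly efficient point that is no worse in any objective. For fixed $p\le n$, polynomially many lines approximate the entire efficient set to accuracy $\varepsilon$. Without active constraints, $\tilde O(n^2\varepsilon^{-(p-1)})$ lines suffice, and the exponent of $\varepsilon$ is optimal.

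In contrast, for $p=n+j$ with $1\le j\le n$, every randomized test needs $\frac16(n/4j)^{j/2}$ lines in the worst case, already for condition number 2501 and accuracy of order $1/n$. If each segment also names the objectives responsible for its endpoints, the cost of the test in this regime is $\binom pn^{\Theta(1)}$.

**Keywords.** Decision-space decomposition; Efficient set; Multiobjective line search; Oracle complexity.

**2020 Mathematics Subject Classification.** 90C29, 90C25, 68Q17.

## 1. INTRODUCTION

A decision-space decomposition restricts an MOP to small parts of its domain and assembles the efficient set from the efficient sets of the parts [1, 2]. Lines are the simplest useful parts, because for strictly convex objectives the efficient set of a line is a segment found by single-objective line searches. Soriano, Mitkovski, and Wiecek [3] showed that the efficient sets of all lines determine the efficient set of the MOP.

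Their algorithm [4] discretizes this identity with $k$ directions and a grid of $m^n$ points, so it solves up to $km^n$ subproblems. They bound the discretization error for one direction and study the final error experimentally. The approximations are good in $\mathbb R^2$ but deteriorate in $\mathbb R^3$. They conclude that the dimension is the main obstacle while additional objectives are easy to handle, and they propose selecting lines adaptively.

The goal of this paper is to determine what adaptive selection can achieve. We allow any algorithm that learns about the objectives only through the efficient segments of lines of its choice. For smooth strongly convex objectives with condition number $\kappa$ and accuracy $\varepsilon$, we prove the following. Here $L$ is a logarithmic factor, and the precise model is given in Section 2.

1. If $p\le n$, any given point can be tested for efficiency and improved with $O(\kappa^2n^2L^3)$ lines in expectation (Theorem 4.1).
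2. For fixed $p\le n$ and $\kappa$, the entire efficient set can be approximated with polynomially many lines. Without active constraints, $O(n^2L^2\varepsilon^{-(p-1)})$ lines suffice, and the exponent of $\varepsilon$ is optimal for $p\ge2$ and $\kappa\ge3$ (Theorems 4.2 and 5.2).
3. For $\kappa\ge2501$ and $\varepsilon\le10^{-6}/n$, testing requires superpolynomially many lines when $p-n\to\infty$, and exponentially many when $p\ge(1+c)n$ for a fixed $c>0$ (Theorem 5.1).
4. If the endpoints of each segment are labeled with the objectives that determine them, this lower bound persists, and $\binom pn$ times a polynomial suffices for $p\ge n$ (Theorem 5.3). With labels, and with $\kappa$ and $\varepsilon$ at the values in item 3, testing is polynomial exactly when $p-n$ is bounded above.

Thus the obstacle for adaptive line decomposition is the excess of objectives over variables. The central difficulty is to find a common descent direction, since these directions may form a very thin cone. The complexity analyses of multiobjective direct search in [5, 6] assume that the poll set contains a good one.

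Several of our tools are known. Cutting-plane methods driven by ordinal information are established for one objective [7, 8]. We use the center-of-gravity method [9, 10] and the finite-difference construction of Lee, Sidford, and Vempala [11]. Our motion along the efficient set resembles predictor–corrector continuation [12], but has no access to values or derivatives.

The closest precedent for Section 5 is the work of Bei, Chen, and Zhang [13] on linear programs whose oracle names one violated constraint. For $p$ constraints they prove a lower bound $\Omega(p^{\lfloor n/2\rfloor})$ and an upper bound with exponent polynomial in $n$, and they give an efficient algorithm for $p\le n$. We borrow their ideas of searching the space of constraint matrices and of using a polytope with many faces. Their lower bound does not cover line subproblems, which return exact endpoints anywhere in space.

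Section 2 presents the model. The algorithms are described in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds and the result for labeled segments, and Section 6 concludes the paper.

## 2. PRELIMINARIES

We first specify the problem class, then the cost model, and finally two classical theorems.

**2.1. Multiobjective optimization.** Let $n\ge2$, $p\ge1$, and $\kappa\ge1$. Let $B_r$ be the closed Euclidean ball of radius $r$ about the origin. We consider
$$\min\ f(x)=[f_1(x),\dots,f_p(x)]\quad\text{s.t. }x\in X.$$
We write $u\leqq v$ if $u_i\le v_i$ for all $i$. A point $x\in X$ is *efficient* if no $y\in X$ satisfies $f(y)\leqq f(x)$ and $f(y)\ne f(x)$. The efficient set is denoted by $\mathscr E(X)$, and $E:=\mathscr E(\mathbb R^n)$.

Throughout, each $f_i:\mathbb R^n\to\mathbb R$ is differentiable, has its minimizer in $B_1$, and satisfies
$$\tfrac12\|z-y\|^2\le f_i(z)-f_i(y)-\nabla f_i(y)^T(z-y)\le\tfrac\kappa2\|z-y\|^2\quad\text{for all }y,z. \tag{2.1}$$
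Scaling brings any smooth strongly convex problem into this form. The set $X$ is a convex body, that is, a compact convex set with nonempty interior. For example, it may be a hypercube. We fix $R\ge12\kappa$ with $X\subseteq B_R$ and an accuracy $\varepsilon\in(0,1)$, and put
$$G:=\kappa(R+1),\qquad L:=\log(nR/\varepsilon).$$
The gradients are $\kappa$-Lipschitz and have norm at most $G$ on $B_R$.

For $\lambda$ in the standard simplex $\Lambda\subset\mathbb R^p$, let $f_\lambda:=\sum_i\lambda_if_i$. Denote its minimizers over $X$ and $\mathbb R^n$ by $x^X_\lambda$ and $x_\lambda$. As $\lambda$ varies, these points run through $\mathscr E(X)$ and $E$ [14]. We use the standard inequalities [15]
$$\|y-x_\lambda\|\le\|\nabla f_\lambda(y)\|,\qquad \tfrac1{2\kappa}\|\nabla f_\lambda(y)\|^2\le f_\lambda(y)-f_\lambda(x_\lambda)\le\tfrac12\|\nabla f_\lambda(y)\|^2. \tag{2.2}$$
Since $\frac12\|x_\lambda\|^2\le f_\lambda(0)-f_\lambda(x_\lambda)\le\sum_i\lambda_i(f_i(0)-\min f_i)\le\kappa/2$, we have $E\subseteq B_{\sqrt\kappa}$.

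The *gap* of $y\in X$ is the merit function of [16],
$$\Gamma_X(y):=\max_{z\in X}\min_i\,(f_i(y)-f_i(z))=\min_{\lambda\in\Lambda}\,(f_\lambda(y)-f_\lambda(x_\lambda^X)),$$
where the equality is the minimax theorem. Write $\Gamma:=\Gamma_{B_R}$. By (2.1), for $y\in X$,
$$\tfrac12\operatorname{dist}(y,\mathscr E(X))^2\le\Gamma_X(y)\le\Gamma(y)\le\tfrac\kappa2\operatorname{dist}(y,E)^2. \tag{2.3}$$

**Lemma 2.1.** *A subset of $\mathscr E(X)$ with pairwise distances greater than $r$ has at most $(1+4G/r)^{p-1}$ points.*

*Proof.* Let $x=x^X_\lambda$ and $x'=x^X_\mu$. Strong convexity and the two optimality conditions give
$$\|x'-x\|^2\le(\nabla f_\lambda(x')-\nabla f_\mu(x'))^T(x'-x)\le G\|\lambda-\mu\|_1\|x'-x\|.$$
Hence the corresponding weights are $r/G$-separated in $\ell^1$. The simplex has dimension $p-1$ and $\ell^1$-diameter at most 2, so comparing volumes gives the bound. □

**2.2. Line decomposition.** For $y\in\mathbb R^n$ and a unit vector $d$, let $\alpha_i(y,d)$ minimize $\alpha\mapsto f_i(y+\alpha d)$. Let $\alpha_{\min}(y,d)$ and $\alpha_{\max}(y,d)$ be the smallest and largest of these $p$ numbers. By [17], the efficient set of the line is
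$$\{y+\alpha d:\alpha_{\min}(y,d)\le\alpha\le\alpha_{\max}(y,d)\}.$$
By (2.1),
$$-\nabla f_i(y)^Td=c_i\,\alpha_i(y,d)\quad\text{for some }c_i\in[1,\kappa]. \tag{2.4}$$
In particular, $\alpha_{\min}(y,d)>0$ exactly when $d$ is a strict descent direction for all objectives at $y$.

**Definition 2.1.** A *query* specifies $(y,d)$ and returns $\alpha_{\min}(y,d)$ and $\alpha_{\max}(y,d)$. A *labeled query* also returns, for each of these two numbers, the smallest index attaining it.

An algorithm knows $n,p,\kappa,X,R,\varepsilon$ and accesses $f$ only through queries. Its cost is the expected number of queries. We consider three tasks, where $\Delta_H$ denotes the Hausdorff distance.

- **Testing.** Given $x\in X$, answer yes if $x\in\mathscr E(X)$ and no if $\operatorname{dist}(x,\mathscr E(X))>\varepsilon$.
- **Improvement.** Given $x\in X$, return $y\in X$ with $f(y)\leqq f(x)$ and $\operatorname{dist}(y,\mathscr E(X))\le\varepsilon$.
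- **Approximation.** Return a finite set $A$ with $\Delta_H(A,\mathscr E(X))\le\varepsilon$.

Improvement solves testing by answering yes exactly when $y=x$. Indeed, if $y\ne x$, the midpoint of $x$ and $y$ is strictly better than $x$ in every objective.

Our algorithms always return a correct output. Our lower bounds hold even for algorithms that err with probability $1/3$. All constants in $O(\cdot)$ are absolute unless stated otherwise.

**Remark 2.1.** The subproblems in [4] are restricted to $X$. Their efficient sets are obtained by projecting our segments onto the feasible part of the line, so our lower bounds apply to them. Our algorithms use the relaxed subproblems on whole lines.

**2.3. Two classical theorems.**

**Theorem 2.1** (Grünbaum [18]). *A closed halfspace whose boundary passes through the centroid of a convex body contains between $1/e$ and $1-1/e$ of its volume.*

The *nerve* of a finite family of sets is the simplicial complex whose faces are the subfamilies with nonempty intersection.

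**Theorem 2.2** ([19, Corollary 4G.3 and Proposition 3.29]). *A finite union of open convex sets is homotopy equivalent to their nerve. A proper open subset of the sphere $\mathbb S^{n-1}$ has trivial homology in degree $n-1$.*

## 3. ADAPTIVE LINE DECOMPOSITION ALGORITHM

In this section and the next, the algorithms alternate between two kinds of points.

**Definition 3.1.** For $s\in(0,1]$, an *$s$-anchor* is a pair $(y,d)$ with $y\in B_R$ and $\alpha_{\min}(y,d)\ge s$.

**Definition 3.2.** For $\xi\in(0,1]$, a *$\xi$-station* is a point $y$ with $\operatorname{dist}(y,E)\le\xi$, stored with a unit vector $u$ and a subspace $V$ of dimension at most $p$, such that for all $i$
$$|\nabla f_i(y)^Tu|\le\xi,\qquad\operatorname{dist}(\nabla f_i(y),V)\le\xi.$$

At an anchor, one common descent direction is known, and bisection then reveals the whole descent cone. A procedure DESCEND uses this information to reach a nearly efficient point.

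At an efficient point the gradients are linearly dependent. When $p\le n$, some direction $u$ is therefore orthogonal to all of them, and the efficient segment in that direction is a single point. This is why stations exist. A nearby parallel line has a short efficient segment, and a point just before that segment is a new anchor.

The procedure STEP$(y,v)$ shifts the line of the station $y$ by $v$, takes this anchor, and descends to a new station. Up to a second-order term, no objective does worse than it would under the displacement $v$ itself. Both procedures are specified in Section 4.

**Algorithm 1: Improvement**

> **Input:** $x\in X$ and $\varepsilon$, with $p\le n$.
> Set $\delta=\varepsilon/(2\sqrt\kappa)$, $\xi=\delta/(21\kappa^{3/2})$, and $\tau=1/(4\kappa^2)$.
> Compute a $\xi$-station $y$.
> **Repeat** $\lceil\tau^{-1}\log(16RG/\delta^2)\rceil$ times: $y\leftarrow\text{STEP}(y,\tau(x-y))$.
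> **If** $\|y-x\|\le\delta$, return $x$.
> **Otherwise** run DESCEND in $X$ from $(x,(y-x)/\|y-x\|)$ with target gap $\varepsilon^2/2$, and return its output.

**Algorithm 2: Approximation of $E$**

> **Input:** $\varepsilon$, with $p\le n$ and $R=12\kappa$.
> Set $h=\varepsilon/(8\kappa^2\sqrt p)$, $\rho=h/(16\sqrt{p\kappa})$, and $\xi=\rho/4$.
> Initialize a list $A$ with one $\xi$-station.
> **For** each station $y$ that enters $A$, and each vector $w$ of an orthonormal basis of its subspace:
> compute $y'=\text{STEP}(y,\pm hw)$ for each sign in turn, and append $y'$ if $\operatorname{dist}(y',A)>\rho$.
> Return $A$.

## 4. COMPLEXITY ANALYSIS

We begin with the information available at an anchor. For an $s$-anchor $(y,d)$, define
$$q_i:=\frac{\nabla f_i(y)}{|\nabla f_i(y)^Td|},\qquad N(v):=\max_i q_i^Tv.$$
By (2.4), $q_i^Td=-1$ and $1\le\|q_i\|\le M:=G/s$. Part (ii) below adapts the argument of [11].

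**Lemma 4.1.** *Let $v\in\mathbb R^n$, $\eta\in(0,1)$, and $L'=\log(nM(1+\|v\|)/\eta)$.*

*(i) One query decides whether $N(v)<0$, and $O(L')$ queries give $N(v)$ to within $\eta$.*

*(ii) At cost $O(nL')$ one can compute $\hat q$ such that, for some index $i$,*
$$\|\hat q-q_i\|\le\eta,\qquad q_i^Tv\ge N(v)-\eta.$$

*Proof.* The vector $v+td$ is a strict descent direction for all objectives exactly when $t>N(v)$. One query decides this, and bisection proves (i).

For (ii), put $r=\eta/(2M\sqrt n)$ and $\tau=r\eta/(8nM)$. Draw $z$ uniformly from $v+[-r,r]^n$. Any index $i$ attaining $N(z)$ satisfies $q_i^Tv\ge N(v)-2Mr\sqrt n=N(v)-\eta$.

Let $D_k^+$ and $D_k^-$ be the forward and backward difference quotients of $N$ at $z$ in coordinate $k$, with step $\tau$. Convexity gives $D_k^-\le(q_i)_k\le D_k^+$. Also $D_k^+(z)=D_k^-(z+\tau e_k)$ and $|D_k^-|\le M$. Integrating in $z_k$ gives
$$\mathbb E(D_k^+-D_k^-)\le M\tau/r=\eta/(8n).$$
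Thus $S:=\sum_k(D_k^+-D_k^-)$ is at most $\eta/4$ with probability at least $1/2$.

Using (i), estimate each quotient to within $\eta/(8n)$. Accept if the resulting estimate of $S$ is at most $\eta/2$, and otherwise draw again. Acceptance has probability at least $1/2$ and implies $S\le3\eta/4$. The vector $\hat q$ of estimated forward quotients then satisfies $\|\hat q-q_i\|_1\le\eta$. □

The next result defines DESCEND. It holds for every $p$.

**Proposition 4.1.** *Let $Y\subseteq B_R$ be a convex body, $(y_0,d_0)$ an $s$-anchor with $y_0\in Y$, and $\delta\in(0,1]$. Put $L'=\log(nR/(s\delta))$. At cost $O(n^2L'^2)$ one can compute a $\sigma$-anchor $(y,d)$ with*
$$y\in Y,\qquad f(y)\leqq f(y_0),\qquad \Gamma_Y(y)\le\delta,\qquad \log(1/\sigma)=O(L').$$

*Proof.* Set
$$\rho=\frac{\delta}{4G},\quad \eta=\frac{\rho}{2R+1},\quad \sigma=\min\Big\{s,\frac{\rho\delta}{2R\kappa\sqrt n}\Big\},\quad \vartheta=\frac{\delta}{4RG}.$$
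Start with $P=Y$ and $(y,d)=(y_0,d_0)$. Repeat the following two steps $T=\lceil3n\log(1/\vartheta)\rceil$ times, with $c$ the centroid of $P$.

*Move.* If $c\ne y$, put $u=(c-y)/\|c-y\|$ and $\theta=\min\{\alpha_{\min}(y,u)-\sigma,\|c-y\|\}$. If $\theta>0$, replace $(y,d)$ by $(y+\theta u,u)$. The pair remains a $\sigma$-anchor in $Y$, and no objective increases. Afterward either $y=c$ or $\alpha_{\min}(y,u)\le\sigma$. By (2.4), some index $l$ satisfies
$$-\nabla f_l(y)^T(c-y)\le2R\kappa\sigma. \tag{4.1}$$

*Cut.* Test the $2n$ vectors $v=c-y\pm\rho e_k$. If $N(v)<0$ for all of them, (4.1) gives $\|\nabla f_l(y)\|\le2R\kappa\sigma\sqrt n/\rho\le\delta$. Then $\Gamma_Y(y)\le\delta$ by (2.2), and we stop. Otherwise apply Lemma 4.1(ii) to a vector with $N(v)\ge0$. This gives $\hat q\neq0$ and an index $i$ with
$$\|\hat q-q_i\|\le\eta,\qquad q_i^T(c-y)\ge-\eta-\rho\|q_i\|. \tag{4.2}$$
Replace $P$ by $\{z\in P:\hat q^T(z-c)\le0\}$.

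Suppose all $T$ iterations are completed and the final point has gap greater than $\delta$, attained at $z^*$. Let $Z=z^*+\vartheta(Y-z^*)\subseteq Y$. Each $z\in Z$ satisfies $f_i(z)\le f_i(z^*)+\delta/2$. Hence $f_i(z)\le f_i(y)-\delta/2$ for every $i$ and every iterate $y$.

By convexity, $\nabla f_i(y)^T(z-y)\le-\delta/2$, so $q_i^T(z-y)\le-2\rho\|q_i\|$. Together with (4.2), this yields
$$\hat q^T(z-c)\le-\rho\|q_i\|+(2R+1)\eta\le0.$$
No cut removes a point of $Z$. Theorem 2.1 now gives $\vartheta^n\le(1-1/e)^T$, contrary to the choice of $T$. Each of the $O(nL')$ iterations costs $O(nL')$. □

We next turn a nearly efficient anchor into a station. No linear independence assumption on the gradients is needed.

**Lemma 4.2.** *Let $p\le n$, $\xi\in(0,1]$, and let $(y,d)$ be an $s$-anchor. At cost $O(n^2\log(nR/(s\xi)))$ one can compute a subspace $V$ of dimension at most $p$ that is within $\xi$ of every $\nabla f_i(y)$. If $\Gamma(y)\le\xi^2/(8n^2\kappa^3)$, one can also compute, within the same cost, a unit vector $u$ with $|\nabla f_i(y)^Tu|\le\xi$ for all $i$.*

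*Proof.* Put $\eta=\xi/(5n\kappa G)$. Let $V$ be the span of the vectors $\hat q$ found so far, initially $\{0\}$. For each vector $z$ of an orthonormal basis of $V^\perp$, estimate $N(\pm z)$ to within $\eta$.

If the estimate for some $v=\pm z$ exceeds $4\eta$, apply Lemma 4.1(ii) to $v$. The resulting index satisfies $q_i^Tv>2\eta$, whereas every previously found index $i'$ satisfies $q_{i'}^Tv\le\eta$. The index is therefore new. Also $\hat q^Tv>\eta$, so adding $\hat q$ increases the dimension of $V$. Repeat with the enlarged space.

The process ends after at most $p$ additions. At that time every basis vector $z$ of $V^\perp$ satisfies
$$|\nabla f_i(y)^Tz|\le5\eta G\le\xi/n\quad\text{for all }i.$$
This proves the first assertion. If $V\ne\mathbb R^n$, it also supplies $u$.

If $V=\mathbb R^n$, then $p=n$ and every index has been found. For each $l$, let $u_l$ be a unit vector orthogonal to all the vectors $\hat q$ except the one belonging to $l$. Then $|\nabla f_i(y)^Tu_l|\le\eta G$ for $i\ne l$.

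By the gap assumption and (2.2), some $\lambda\in\Lambda$ has $\|\nabla f_\lambda(y)\|\le\xi/(2n\kappa)$. For an index with $\lambda_l\ge1/n$,
$$|\nabla f_l(y)^Tu_l|\le n\big(\xi/(2n\kappa)+\eta G\big)\le\xi/\kappa.$$
By (2.4), the efficient segment in direction $u_l$ lies within $\xi/\kappa$ of $y$. Query all $n$ candidate directions and select any with this property. By (2.4) again, it is a valid choice of $u$. □

For $p\le n$, Proposition 4.1 with $Y=B_R$, followed by Lemma 4.2, turns any $\xi$-anchor into a $\xi$-station without increasing any objective. The cost is $O(n^2\log^2(nR/\xi))$. An initial anchor is $((\alpha_{\min}(0,e_1)-\xi)e_1,\,e_1)$, which lies in $B_R$ because $|\alpha_{\min}(0,e_1)|\le\kappa$.

The following estimate defines STEP and is the main tool of this section.

**Proposition 4.2.** *Let $p\le n$. Given a $\xi$-station $y$ and a vector $v$ with $\|v\|\le R/(2\sqrt\kappa)$, one can compute at cost $O(n^2\log^2(nR/\xi))$ a $\xi$-station $y'$ such that*
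$$f_i(y')\le f_i(y)+\nabla f_i(y)^Tv+2\kappa^2\|v\|^2+13\kappa\xi^2\quad\text{for all }i. \tag{4.3}$$

*Proof.* Let $u$ be the direction stored at $y$, and put $h=\|v\|$. Query $\alpha=\alpha_{\min}(y+v,u)$, attained by some index $l$. Put $r=\|v+\alpha u\|$, so that $|\alpha|\le r+h$.

We have $f_l(y+v+\alpha u)\le f_l(y+v)$. Bounding the left side from below and the right side from above by (2.1) at $y$ gives
$$r^2\le\kappa h^2+2\xi(r+h).$$
Hence $(r-\xi)^2\le(\sqrt\kappa h+\xi)^2$, and $r\le\sqrt\kappa h+2\xi$.

The point $y_0=y+v+(\alpha-\xi)u$ therefore satisfies
$$\|y_0-y\|\le\sqrt\kappa h+3\xi,\qquad|\alpha-\xi|\le2\sqrt\kappa h+3\xi.$$
Since $\|y_0\|\le\sqrt\kappa+4+R/2\le R$, the pair $(y_0,u)$ is a $\xi$-anchor. By (2.1), for every $i$,
$$f_i(y_0)-f_i(y)-\nabla f_i(y)^Tv\le\xi(2\sqrt\kappa h+3\xi)+\tfrac\kappa2(\sqrt\kappa h+3\xi)^2\le2\kappa^2h^2+13\kappa\xi^2.$$
Converting this anchor into a station increases no objective. □

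We now steer a station toward a prescribed point. Strong convexity absorbs the quadratic term in (4.3) for all objectives at once.

**Proposition 4.3.** *Let $p\le n$, $x\in B_R$, and $\delta\in(0,1]$. The loop of Algorithm 1 costs $O(\kappa^2n^2\log^3(nR/\delta))$ and produces a $\xi$-station $y$ with*
$$\operatorname{dist}(y,E)\le\delta,\qquad f_i(y)\le f_i(x)+\delta^2/4\quad\text{for all }i. \tag{4.4}$$
*Moreover, if any point $y$ satisfies (4.4) and $\|y-x\|>\delta$, then $(x,(y-x)/\|y-x\|)$ is a $\delta/(4\kappa)$-anchor.*

*Proof.* The step $v=\tau(x-y)$ has norm at most $2R\tau\le R/(2\sqrt\kappa)$. Write $t_i=f_i(y)-f_i(x)$ and $D=\|x-y\|$. By (2.1), $\nabla f_i(y)^T(x-y)\le-t_i-D^2/2$. Since $2\kappa^2\tau^2=\tau/2$, inequality (4.3) shows that the new excess satisfies
$$t_i'\le(1-\tau)t_i+13\kappa\xi^2.$$
Initially $t_i\le2RG$, and $13\kappa\xi^2/\tau\le\delta^2/8$. The prescribed number of steps gives (4.4).

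If $D>\delta$, then (2.1) and (4.4) give
$$\nabla f_i(x)^T(y-x)\le\delta^2/4-D^2/2\le-D^2/4.$$
The last assertion follows from (2.4). □

**Theorem 4.1.** *If $p\le n$, Algorithm 1 solves the improvement task, and hence the testing task, at cost $O(\kappa^2n^2L^3)$.*

*Proof.* The loop yields (4.4). If $\|y-x\|\le\delta$, then $\operatorname{dist}(x,E)\le2\delta$. By (2.3), $\operatorname{dist}(x,\mathscr E(X))\le2\sqrt\kappa\delta=\varepsilon$, so $x$ is a correct output. Otherwise Proposition 4.3 gives an anchor at $x$. Proposition 4.1 with $Y=X$, together with (2.3), gives a correct output at additional cost $O(n^2L^2)$. □

For the entire efficient set, we show that a list closed under the available moves nearly minimizes every weighted sum. The algorithm never needs the weights.

**Theorem 4.2.** *Let $p\le n$.*

*(i) Algorithm 2 returns $A$ with $\Delta_H(A,E)\le\varepsilon$ at cost $O\big(pn^2L^2(Cp\kappa^5/\varepsilon)^{p-1}\big)$, where $C$ is absolute. This solves the approximation task whenever $E\subseteq X$.*

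*(ii) For every convex body $X\subseteq B_R$, the approximation task can be solved at cost $O\big(n^2L^3(R^5/\varepsilon^2)^{2p}\big)$.*

*Proof.* (i) The listed points are $\rho$-separated and within $\rho/4\le\varepsilon$ of $E$. Lemma 2.1 bounds their number by $(1+8G/\rho)^{p-1}\le(Cp\kappa^5/\varepsilon)^{p-1}$. Each causes at most $2p$ calls to STEP, which gives the cost.

Fix $\lambda\in\Lambda$, let $y$ minimize $f_\lambda$ over the final list, and put $\gamma=\|\nabla f_\lambda(y)\|$. By (2.2), it suffices to prove $\gamma\le\varepsilon$. Suppose $\gamma>\varepsilon$.

The projection of $\nabla f_\lambda(y)$ onto the subspace of $y$ has norm at least $\gamma-\xi\ge\gamma/2$. One of the steps $v=\pm hw$ therefore has $\nabla f_\lambda(y)^Tv\le-h\gamma/(2\sqrt p)$. Since $13\kappa\xi^2\le\kappa^2h^2$, its output satisfies
$$f_\lambda(y')\le f_\lambda(y)-\frac{h\gamma}{2\sqrt p}+3\kappa^2h^2\le f_\lambda(y)-\frac{h\gamma}{8\sqrt p}.$$
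By (2.2), $\|\nabla f_\lambda(y')\|\le\sqrt\kappa\gamma$. Some listed point $y''$ is within $\rho$ of $y'$, and
$$f_\lambda(y'')-f_\lambda(y')\le\sqrt\kappa\gamma\rho+\tfrac\kappa2\rho^2\le\tfrac32\sqrt\kappa\gamma\rho<\frac{h\gamma}{8\sqrt p}.$$
This contradicts the choice of $y$.

(ii) Put $\rho=\varepsilon^2/(8\kappa G)$. At any $y\in X$ we can compute a subspace $V(y)$ of dimension at most $p$ that is within $\rho$ of all gradients. To do so, apply Proposition 4.3 with target $y$ and $\delta=\rho/(2\kappa)$. If the resulting station is within $\delta$ of $y$, use its subspace. Otherwise we have an anchor at $y$, and Lemma 4.2 applies.

Start a list by improving any point of $X$ with accuracy $\rho/4$. For each listed $y$, take a $\rho$-net of $V(y)\cap B_G$ with at most $(1+2G/\rho)^p$ points. For each net point $g$, improve $\pi_X(y-g/\kappa)$ with accuracy $\rho/4$, where $\pi_X$ is the projection onto $X$. Append the output if its distance from the list exceeds $\rho$.

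The list has at most $(1+8G/\rho)^{p-1}$ points, and $1+8G/\rho\le R^5/\varepsilon^2$. Theorem 4.1 now gives the stated cost.

Let $y$ minimize $f_\lambda$ over the final list, and put $t=f_\lambda(y)-f_\lambda(x_\lambda^X)$. The point $z=\pi_X(y-\nabla f_\lambda(y)/\kappa)$ minimizes the upper quadratic model in (2.1) over $X$. Comparing it with $y+(x^X_\lambda-y)/\kappa$ gives $f_\lambda(z)\le f_\lambda(y)-t/\kappa$.

One of the improved points was started within $2\rho$ of $z$, and its output is within $\rho$ of the list. Minimality of $y$ forces $t\le3\kappa G\rho\le\varepsilon^2/2$. Hence $\|y-x_\lambda^X\|\le\varepsilon$. □

## 5. LOWER BOUNDS AND THE THRESHOLD

We now show that the restriction on $p$ reflects a real barrier. When $p>n$, the efficient set can have an interior that contains no endpoint of any efficient segment. We use this interior to conceal a change in the objectives.

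**5.1. Lower bounds.** Let $f^0$ be an instance, and let $f^u$, $u\in U$, be a finite family of alternatives. A point $y$ *detects* $u$ if it is an endpoint of the efficient segment of some line for $f^0$, and $\nabla f_i^u(y)\ne\nabla f_i^0(y)$ for some $i$.

**Lemma 5.1.** *Suppose every point detects at most a fraction $\theta$ of $U$, and no output is correct for both $f^0$ and any $f^u$. Then every algorithm that uses labeled queries and is correct with probability at least $2/3$ has cost at least $1/(6\theta)$ on $f^0$.*

*Proof.* On a line with direction $d$, the two endpoints are the unique zeros of the strictly increasing functions $\max_i\nabla f_i^Td$ and $\min_i\nabla f_i^Td$. The gradients at these zeros also determine the labels.

With the same random choices, the runs on $f^0$ and $f^u$ therefore coincide unless an endpoint returned on $f^0$ detects $u$. For each $u$, this must happen with probability at least $1/3$. If $Q$ is the cost on $f^0$, averaging over $u$ gives $2Q\theta\ge1/3$. □

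**Theorem 5.1.** *Let $1\le j\le n$, $p\ge n+j$, $\kappa\ge2501$, $\varepsilon\le10^{-6}/n$, and $X\supseteq B_{51}$. Every algorithm that solves the testing task with probability at least $2/3$, even with labeled queries, has worst-case cost at least*
$$\frac16\Big(\frac n{4j}\Big)^{j/2}.$$

*Proof.* We first construct a polytope, then the objectives, and finally rescale.

Split $\mathbb R^n$ into $j$ orthogonal blocks of dimensions $m_t\in\{\lfloor n/j\rfloor,\lceil n/j\rceil\}$. In block $t$, choose the unit vertices $w_{t,0},\dots,w_{t,m_t}$ of a regular simplex centered at the origin. Distinct vertices have inner product $-1/m_t$, and the inradius is $1/m_t$.

Let $a_1,\dots,a_p$ list the $n+j$ vectors $-m_t\sqrt j\,w_{t,k}$, with repetitions if necessary. Then $\|a_i\|\le2n$. Every unit vector has a block of norm at least $1/\sqrt j$, so
$$\max_i a_i^Td\ge1\quad\text{for every unit vector }d. \tag{5.1}$$
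In particular, $0\in\operatorname{conv}\{a_i\}$.

Let $U$ consist of the unit vectors $j^{-1/2}\sum_t w_{t,k_t}$, with one vertex chosen in each block. Then
$$a_i^Tu\le1\quad\text{for all }i\text{ and all }u\in U. \tag{5.2}$$
For $y\ne0$, let $U_y=\{u\in U:u^Ty>\frac{\sqrt3}2\|y\|\}$. Any two members of $U_y$ have inner product greater than $1/2$, so they agree in more than $j/2$ blocks. Each block offers more than $n/j$ choices. Fixing one member and taking a union bound over sets of blocks gives
$$|U_y|/|U|\le2^j(j/n)^{j/2}=(4j/n)^{j/2}. \tag{5.3}$$

Define
$$\psi_0(z)=0.98\|z\|,\qquad\psi_u(z)=\max\{\psi_0(z),\,1.02\,u^Tz+0.06\}.$$
For $*\in\{0\}\cup U$, put
$$\Psi_*(y)=\min_z\{\psi_*(z)+25\|y-z\|^2\},\qquad f_i^*(y)=\Psi_*(y)+0.01\|y\|^2-a_i^Ty.$$
The Moreau envelope $\Psi_*$ is convex with a 50-Lipschitz gradient [20], and
$$\nabla\Psi_*(y)=g\iff g\in\partial\psi_*(y-g/50). \tag{5.4}$$
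Thus the objectives are $0.02$-strongly convex with $50.02$-Lipschitz gradients.

By (5.4), $\nabla\Psi_0(0)=0$, so the origin is efficient for $f^0$. The affine term in $\psi_u$ is the larger one at $z=-0.0204u$, so $\nabla\Psi_u(0)=1.02u$. By (5.2), $\nabla f^u_\lambda(0)^Tu\ge0.02$ for every $\lambda$. Every efficient point of $f^u$ therefore has norm at least $0.02/50.02=1/2501$.

Now let $y$ be an endpoint of an efficient segment for $f^0$, on a line with direction $d$. Then $(\nabla\Psi_0(y)+0.02y)^Td$ equals $\min_ia_i^Td$ or $\max_ia_i^Td$. By (5.1), its absolute value is at least 1. Since $\|\nabla\Psi_0\|\le0.98$, we get $\|y\|\ge1$.

Put $g=0.98y/\|y\|$ and $z=y-g/50$. The point $z$ is a positive multiple of $y$, and $\|z\|>0.98$. If $u\notin U_y$, then
$$1.02\,u^Tz+0.06\le0.89\|z\|+0.06<0.98\|z\|.$$
Hence $\psi_u=\psi_0$ near $z$, and (5.4) gives $\nabla\Psi_u(y)=g=\nabla\Psi_0(y)$. The point $y$ can therefore detect only members of $U_y$.

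Finally, all individual minimizers have norm at most $50(1.02+2n)\le150n$. Replace each $f_i^*(y)$ by $50(150n)^{-2}f_i^*(150ny)$. The new objectives satisfy (2.1) with $\kappa=2501$ and have their minimizers in $B_1$. Their efficient sets lie in $B_{51}\subseteq X$.

For $f^u$, the origin is now at distance at least $1/(375150n)>\varepsilon$ from the efficient set. Lemma 5.1 with $x=0$, together with (5.3), completes the proof. □

The same lemma shows that the exponent of $\varepsilon$ in Theorem 4.2(i) is optimal.

**Theorem 5.2.** *Let $2\le p\le n$, $\kappa\ge3$, $\varepsilon\le1/288$, and $X\supseteq B_2$. Every algorithm that solves the approximation task with probability at least $2/3$, even with labeled queries, has worst-case cost at least $c_p\varepsilon^{-(p-1)}$. Here $c_p>0$ depends only on $p$.*

*Proof.* Let $f_i^0(y)=\|y-a_i\|^2$, where the $a_i$ are $0,e_1/2,\dots,e_{p-1}/2$. The efficient set is $K=\operatorname{conv}\{a_i\}\subset\{y:y_n=0\}$.

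The function $\psi(w)=-\frac1{12}w_n\max\{1-\|w\|^2,0\}^2$ is supported in $B_1$. Its gradient is 1-Lipschitz, and $\nabla\psi(0)=-e_n/12$. Put $r=72\varepsilon$. For $z\in K$, let $w_z=z+3\varepsilon e_n$ and
$$f_i^z(y)=f_i^0(y)+r^2\psi((y-w_z)/r).$$
These objectives satisfy (2.1) with $\kappa=3$. Each minimizer is either $a_i$ or a point within $r$ of $w_z$, so it lies in $B_1$.

Since $\nabla f_i^z(w_z)=2(z-a_i)$, the point $w_z$ is efficient for $f^z$. Its distance from $K$ is $3\varepsilon$, so no output is correct for both instances.

The simplex $K$ contains at least $6c_p\varepsilon^{-(p-1)}$ points $z$ with pairwise distances greater than $2r$, for a suitable $c_p>0$. The corresponding perturbations have disjoint supports. Each point detects at most one of them, and Lemma 5.1 applies. □

**5.2. Labeled segments.** We complement Theorem 5.1 by searching for the unknown gradients at $x$. Let $W_0$ be the set of tuples $(g_1,\dots,g_p)\in(B_{G+1})^p$ that have a common descent direction, meaning that some $d$ satisfies $g_i^Td<0$ for all $i$. The next lemma finds a query that makes progress whichever label is returned.

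**Lemma 5.2.** *Let $p\ge n$ and $\eta=1/\big(2n^2\binom pn\big)$. For every measurable $W\subseteq W_0$ of positive volume, there is a unit vector $d$ such that, for each $i$, at least a fraction $\eta$ of $W$ satisfies $g_i^Td\le0$.*

*Proof.* Let $\phi_i(d)$ denote this fraction. It is positively homogeneous of degree zero and continuous for $d\ne0$, and $\phi_i(0)=1$. Suppose the conclusion fails. Then the open cones $\{d:\phi_i(d)<\eta\}$ cover $\mathbb R^n\setminus\{0\}$.

Let $C_i$ be the convex hull of the $i$th cone. By Carathéodory's theorem and a union bound,
$$\phi_i(d)<(n+1)\eta<1\quad\text{for }d\in C_i.$$
In particular, $0\notin C_i$. The $C_i$ are thus open convex sets with union $\mathbb R^n\setminus\{0\}$. By Theorem 2.2, their nerve $\mathcal N$ has $H_{n-1}(\mathcal N)\ne0$.

For every $n$-element set $I$ with $\bigcap_{i\in I}C_i\ne\emptyset$, choose $d_I$ in this intersection. Since $\binom pn n(n+1)\eta<1$, some tuple in $W$ satisfies $g_i^Td_I>0$ for every such $I$ and every $i\in I$.

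For this tuple, put $C_i'=C_i\cap\{d:g_i^Td>0\}$. The nerve $\mathcal N'$ of these cones is a subcomplex of $\mathcal N$ containing all its $(n-1)$-dimensional faces. An $(n-1)$-cycle that does not bound in $\mathcal N$ is therefore a cycle that does not bound in $\mathcal N'$. Hence $H_{n-1}(\bigcup_iC_i')\ne0$.

This union is a cone, so it is homotopy equivalent to its intersection with the sphere. By Theorem 2.2, that intersection is the whole sphere. Every unit vector $d$ then satisfies $g_i^Td>0$ for some $i$, which contradicts membership of the tuple in $W_0$. □

**Theorem 5.3.** *For $p\ge n$, the improvement and testing tasks can be solved with labeled queries at cost*
$$O\Big(n^3p\binom pnL+n^2L^2\Big).$$

*Proof.* Enlarging $R$ by one, assume $x\in B_{R-1}$. Put $\delta=\varepsilon/(2\sqrt\kappa)$ and $\zeta=\delta^2/(8G)$, and start with $W=W_0$. While $\operatorname{vol}(W)\ge\operatorname{vol}(B_\zeta)^p$, choose $d$ by Lemma 5.2 and query $\alpha=\alpha_{\min}(x,d)$, with label $i$.

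If $\alpha\ge-\zeta$, then $x'=x+(\min\{\alpha,\zeta\}-\zeta)d$ gives a $\zeta$-anchor within $2\zeta$ of $x$. Apply Proposition 4.1 in $B_R$ with target gap $\delta^2/2$. Since $2G\zeta=\delta^2/4$, its output satisfies (4.4). We finish as in the proof of Theorem 4.1, using the last assertion of Proposition 4.3. These steps do not require $p\le n$ and cost $O(n^2L^2)$.

If $\alpha<-\zeta$, then $\nabla f_i(x)^Td>\zeta$ by (2.4). Remove from $W$ all tuples with $g_i^Td\le0$. The volume decreases by at least a fraction $\eta$, so the loop has $O(npL/\eta)$ iterations.

It remains to treat the case in which the volume falls below the threshold. Suppose $\operatorname{dist}(x,E)>\zeta$. By (2.2), the convex hull of the gradients at $x$ has distance greater than $\zeta$ from the origin. Some unit vector $d^*$ then satisfies $\nabla f_i(x)^Td^*<-\zeta$ for all $i$.

The product of the $\zeta$-balls about these gradients lies in $W_0$, and no update removes any of it. This contradicts the volume bound. Hence $\operatorname{dist}(x,E)\le\zeta$, and $x$ is a correct output by (2.3). □

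**Corollary 5.1.** *Let $n\ge16$, $\kappa=2501$, $\varepsilon=10^{-6}/n$, and $X=[-51,51]^n$. For $n<p\le2n$, the optimal worst-case cost $Q$ of testing with labeled queries satisfies*
$$\frac1{12}\binom pn^{1/32}\le Q\le O\Big(n^4\binom pn\log n\Big).$$
*For any sequence $p=p(n)$, this cost is polynomially bounded in $n$ if and only if $p-n$ is bounded above.*

*Proof.* We may take $L=O(\log n)$, so Theorem 5.3 gives the upper bound.

Put $j=p-n$. If $j\le n/16$, then $t=n/(4j)\ge4$ and $\binom pn\le(8et)^j\le t^{4j}$. Theorem 5.1 gives $Q\ge\frac16\binom pn^{1/8}$.

If $j>n/16$, apply Theorem 5.1 with $\lfloor n/16\rfloor$ in place of $j$ to obtain $Q\ge2^{n/16}/12$. This holds also for $p>2n$. For $p\le2n$, it implies the lower bound because $\binom pn\le4^n$.

These estimates and Theorem 4.1 prove the final assertion. □

## 6. CONCLUSION

For smooth strongly convex MOPs with $p\le n$, adaptive selection of lines removes the exponential dependence on the dimension from line decomposition. With $\kappa$ fixed, any point can be tested and improved with a nearly quadratic number of subproblems. With $p$ also fixed, the entire efficient set can be approximated with polynomially many. When $p-n$ grows, no selection rule keeps the worst-case cost of testing polynomial.

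The lower bounds concern methods that combine only the efficient segments of their subproblems, possibly with endpoint labels. They do not apply to methods that also use objective values or all the individual line minimizers. The upper bounds count exact subproblem solutions on whole lines. They do not count the arithmetic used for centroids or for the direction in Lemma 5.2.

One case of the threshold remains open. For unlabeled queries with $p-n$ positive and bounded, we have neither a polynomial algorithm nor a superpolynomial lower bound. It is also open whether the factor $\kappa^2$ in Theorem 4.1 can be replaced by a power of $\log\kappa$.
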